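\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{exam}{Example}[section]
\newtheorem{assump}{Assumption}[section]
\newtheorem{prob}{Problem}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\BR}{\mathrm{BR}}
\newcommand{\tot}{\mathrm{tot}}
\newcommand{\ext}{\mathrm{ext}}

\title{Contract Composition with Algebraic Loops:\\ Exact Verification of Regular Networks using Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A vertical contract asserts that specifications on the components of a network enforce a specification on the whole. For contracts given by linear inequalities, Sharf, Besselink and Johansson verify this by linear programming, provided that the network has no algebraic loops and the contracts are jointly extendable. In this paper, we give an exact test that allows algebraic loops and does not assume joint extendibility. It applies to regular networks: each contract is locally realisable, contracts on a loop are bounded and are met with slack by a well-posed nominal model, and one admissible nominal trace exists. Components on a loop are required to be continuous, but no small-gain condition is imposed. We prove that all runs along which the loops are uniquely solvable are safe, for all implementations, if and only if the nominal trace meets the local assumptions and linearly many linear programmes have non-positive values. When the test fails, some continuous implementation has, for some input, a single run, and this run is unsafe. Without regularity, we show that the problem is undecidable, even for four memoryless contracts.
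\end{abstract}

\noindent\textbf{Keywords:} contracts, algebraic loops, linear programming, fixed points, undecidability

\section{Introduction}

Contracts divide the verification of a network among its components. Each component makes a promise about its output, conditional on an assumption about its input. In a feedback loop this reasoning is circular, and the circle is usually broken by a delay, which permits induction on time. Many models have no such delay. Examples are resistive couplings, fast actuators modelled as static maps, and plants with direct feedthrough under proportional control. In this paper, we determine when the circular argument is correct for a class of networks with such algebraic loops, and we check the answer using linear programmes (LPs).

\subsection{Background}

Circular assume/guarantee reasoning was developed in computer science, see \citet{AL} and the monograph \citet{Ben}. For control systems, \citet{SGF} close feedback loops using a strong form of satisfaction, in which guarantees outlast assumptions. \citet{KAS} use a small-gain condition, and \citet{SSB} compose behavioural contracts for linear systems.

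The closest work is \citet{SBJ}, whose model of contracts and networks we adopt. Theorem~5.2 of that paper\footnote{Numbers refer to the arXiv version of November 2022.} reduces a vertical contract on a set $\V$ of components to $|\V|+1$ implications between linear inequalities. It has two main hypotheses. Every cycle must contain a strictly causal edge, and the global assumptions must be extendable jointly with the local guarantees.

Restrictions on cycles persist in later work. The polyhedral contract tool of \citet{Pacti} rejects cyclic compositions in which the assumptions constrain the fed-back inputs. \citet{BDN} assume that there are no algebraic loops and leave their treatment to future research. \citet{PT} define instantaneous feedback for non-deterministic systems by extending the constructive semantics of circuits, rather than by solving the loop equations.

Two of our ingredients are classical. The existence argument is the continuation principle of Leray and Schauder [\citet{GD}]. Related homotopies are used for stability by \citet{MR}, and for robust feasibility by \citet{DKLR}. The idea of deriving undecidability of robust solvability from the topological extension problem appears in \citet{FK}, building on \citet{Cad}.

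\subsection{Contributions}

Our main result, Theorem~\ref{thm.main}, extends LP-based verification to regular networks (Definition~\ref{def.regular}) with arbitrary algebraic loops of continuous components. The LPs have the form used by \citet{SBJ}, except that a component on a loop may use all current guarantees of that loop, including its own. This rule alone is unsound. We show that one nominal simulation repairs it, and that the resulting test is necessary and sufficient for the safety of all runs along which the loops have unique solutions. Joint extendibility is replaced by a realisability condition on each contract separately.

Exactness here refers to implementations, whereas in \citet{SBJ} it refers to a chosen definition of the composed contract. In particular, each rejection comes with continuous components and an input whose only run is unsafe. Lastly, Theorem~\ref{thm.undec} shows that no algorithm handles all networks with algebraic loops, so some restriction is unavoidable.

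Section~\ref{sec.back} collects definitions and tools, and Section~\ref{sec.prob} states the problem. Section~\ref{sec.single} treats one loop at one instant, and Section~\ref{sec.general} treats general networks. Section~\ref{sec.ex} works out an example. Two longer proofs are given in the appendices.

\paragraph{Notation}
We write $\N=\{0,1,\ldots\}$ and $\I_{a,b}=\{k\in\N: a\le k\le b\}$. The samples of a signal $v$ on $\I_{a,b}$ are denoted $v(a:b)$. The norm $|\cdot|$ and all projections onto convex sets are Euclidean. A polytope is a bounded, possibly empty, polyhedron. The supremum of the empty set is $-\infty$.

\section{Background}\label{sec.back}

This section recalls linear contracts, attaches graphs to a network, and lists the facts from topology that we use.

\subsection{Systems and Contracts}

\begin{defn}
A linear time-invariant \emph{contract} with input $d$ and output $y$ is a finite list of rows. An \emph{assumption row} of depth $q\in\N$ is an affine function of $d(k-q:k)$ and $y(k-q:k-1)$. A \emph{guarantee row} of depth $q$ is an affine function of $d(k-q:k)$ and $y(k-q:k)$. A row is \emph{active} at times $k\ge q$. We let $\alpha(k)$ and $\gamma(k)$ be the maxima of the active assumption rows and guarantee rows at time $k$.
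\end{defn}

Thus the assumptions hold at time $k$ if $\alpha(k)\le0$, and the guarantees hold if $\gamma(k)\le0$. A pair of opposite guarantee rows of the same depth is called an \emph{equation}. The other guarantee rows are called \emph{inequalities}.

\begin{defn}
A \emph{system} is a sequence of maps $y(k)=f_k(d(0:k),y(0:k-1))$. It \emph{satisfies} a contract if, for every input and every $k$, we have $\gamma(k)\le 0$ whenever $\alpha(\ell)\le0$ for all $\ell\le k$.
\end{defn}

This is the timewise form of satisfaction in Lemma~5.1 of \citet{SBJ}. Unknown initial states and noise are covered by regarding each of their realisations as a separate system.

\subsection{Networked Systems and Graphs}

A network has a finite set $\V$ of nodes. Node $i$ has an input $d_i$, an output $y_i$ and a contract $\C_i$, with functions $\alpha_i,\gamma_i$. Each coordinate of $d_i$ is wired to a coordinate of the external input $d^\ext$ or of some $y_j$, where $j=i$ is allowed. A further contract $\C_\tot$, with functions $\alpha_\tot,\gamma_\tot$, has input $d^\ext$ and a subsignal of $y=(y_i)_{i\in\V}$ as its output. Let $m$ be the largest depth of any row. A \emph{trace} on $\I_{0,n}$ is any value of $w=(d^\ext(0:n),y(0:n))$.

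A coordinate of $d_i(k)$ is \emph{relevant} if it has a non-zero coefficient in an active row of $\C_i$ evaluated at time $k$. The graph $\G_k$ on $\V$ has an edge $j\to i$ if a relevant coordinate of $d_i(k)$ is wired to $y_j$. These graphs grow with $k$, and $\G_k=\G_m$ for $k\ge m$. We let $\BR_k(i)$ be the set of nodes with a path of positive length to $i$ in $\G_k$.

The strongly connected components of $\G_k$ are called \emph{blocks}. We order them so that edges between blocks point forward. A block is an (algebraic) \emph{loop} if it contains a cycle, and otherwise it is a single node. The set $\BR_k(i)$ is a union of blocks, and contains $i$ exactly when $i$ lies on a loop.

At time $k$, we split the data of node $i$ into two vectors. The \emph{loop input} $u_i$ consists of the relevant coordinates of $d_i(k)$ that are wired to the block of $i$. It is empty if that block is not a loop. The \emph{context} $h_i$ consists of the other relevant coordinates of $d_i(k)$, and of the samples of $d_i,y_i$ at the preceding $\min\{k,m\}$ times. Then $\alpha_i(k)$ is a function of $(h_i,u_i)$, and $\gamma_i(k)$ is a function of $(h_i,u_i,y_i(k))$.

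\subsection{Tools from Topology}

Besides the Tietze extension theorem, we use the following standard facts.
\begin{itemize}
\item[(F1)] A bounded continuous map $\R^p\to\R^p$ has a fixed point (Brouwer).
\item[(F2)] A continuous injection $\R^p\to\R^q$ exists only if $p\le q$, and a continuous bijection of $\R^p$ is a homeomorphism (invariance of domain).
\item[(F3)] A locally Lipschitz image in $\R^q$ of a smooth manifold of dimension less than $q$ has measure zero.
\item[(F4)] For a fixed matrix $H$, the projection of $y$ onto $\{x:Hx\le b\}$ is continuous in $(y,b)$ wherever this set is non-empty. This follows from the Lipschitz dependence of the set on $b$ [\citet{WW}].
\end{itemize}

\section{Problem Formulation}\label{sec.prob}

We now say what a vertical contract should mean in the presence of loops, and describe the networks for which we decide it.

\subsection{Vertical Contracts}

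\begin{defn}
An \emph{implementation} is a family of systems $(f_{i,k})_{k\in\N}$ satisfying $\C_i$, $i\in\V$, with the following property. If $i$ lies on a loop of $\G_k$, then $f_{i,k}$ is continuous in the coordinates of $d_i(k)$ wired to that loop. The implementation is \emph{lean} if each $f_{i,k}$ ignores the coordinates of $d_i(k)$ that are not relevant.
\end{defn}

A \emph{run} is a trace that solves the equations of all these systems. It is \emph{determinate} if, for each of its times $k$ and each loop $B$ of $\G_k$, the vector $y_B(k)=(y_i(k))_{i\in B}$ is the only solution of the equations of $B$ at time $k$, all other entries of the trace being fixed. A trace is \emph{admissible} if $\alpha_\tot\le0$ at all of its times. It is \emph{safe} if $\gamma_\tot\le0$ and $\alpha_i\le0$, $i\in\V$, at all of its times.

\begin{defn}\label{def.valid}
The vertical contract $(\{\C_i\}_{i\in\V},\C_\tot)$ is \emph{valid} if every admissible determinate run of every implementation is safe.
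\end{defn}

In other words, the components may be built independently. If the assembled loops are uniquely solvable, then no component leaves its assumptions and the network satisfies $\C_\tot$. Without loops, continuity and determinacy impose nothing. With loops, even the simplest design fails if either is omitted.

\begin{exam}
Let one node be wired to itself, so that $u=y$. It assumes $|u|\le1$ and guarantees $|y|\le 1/2$. The map $u^3/4$ satisfies this contract, and the loop has the solutions $0$ and $\pm2$. The discontinuous map equal to $1/2$ for $u\le0$, to $-1/2$ for $0<u\le1$, and to $2$ for $u>1$ also satisfies the contract. Its only solution is $2$.
\end{exam}

\begin{prob}\label{prob}
Decide from the contracts and the wiring whether a vertical contract is valid.
\end{prob}

\subsection{Regular Networks}

For $k\le m$, define the polyhedron
\[
P_{i,k}=\{(h_i,u_i):\ \alpha_i(\ell)\le0\ \ \forall \ell\le k,\quad \gamma_i(\ell)\le0\ \ \forall \ell<k\}.
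\]

\begin{assump}\label{as.reg}
For each $k\in\I_{0,m}$, every node $i$ on a loop of $\G_k$ has a locally Lipschitz \emph{nominal model} $\nu_{i,k}(h_i,u_i)$, and the following hold.
\begin{itemize}
\item[(R1)] For each $i\in\V$ and $(h_i,u_i)\in P_{i,k}$, some $y_i(k)$ gives $\gamma_i(k)\le0$.
\item[(R2)] For each $i$ on a loop and each $h_i$, the set of $(u_i,y_i(k))$ with $\alpha_i(k)\le0$ and $\gamma_i(k)\le0$ is bounded.
\item[(R3)] For each $i$ on a loop, the output $y_i(k)=\nu_{i,k}(h_i,u_i)$ satisfies the active equations everywhere, and the active inequalities strictly on $P_{i,k}$.
\item[(R4)] For each loop $B$ and all contexts, $y_B\mapsto(y_i-\nu_{i,k}(h_i,u_i))_{i\in B}$ is a bijection, where $u_i$ is read from $y_B$ through the wiring.
\end{itemize}
For $k>m$, we put $P_{i,k}=P_{i,m}$ and $\nu_{i,k}=\nu_{i,m}$.
\end{assump}

Conditions (R1)--(R3) concern one contract at a time. Condition (R4) says that the nominal loop has exactly one solution under any additive disturbance of its outputs. For affine models, it says that one matrix is invertible.

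Given the contexts of a block, we call its output \emph{default} in two cases. For a loop, it must be the solution of the nominal equations $y_i(k)=\nu_{i,k}(h_i,u_i)$. For any other block $\{i\}$, it must give $\gamma_i(k)\le0$ if $h_i\in P_{i,k}$, and is otherwise arbitrary. Default outputs exist by (R1) and (R4).

\begin{defn}\label{def.regular}
A \emph{test trace} is an admissible trace on $\I_{0,m}$ in which all outputs are default. It \emph{passes} if $\alpha_i(k)\le0$ for all $i\in\V$ and $k\le m$. A network is \emph{regular} if Assumption~\ref{as.reg} holds and a test trace exists.
\end{defn}

If the assumptions of $\C_\tot$ always allow a next input as long as they have been met so far, then forward simulation produces a test trace.

\section{A Single Algebraic Loop}\label{sec.single}

In this section, we fix a time $k$, a loop $B$ of $\G_k$ and contexts $(h_i)_{i\in B}$, under Assumption~\ref{as.reg}. We write $y$ for $y_B(k)$, $u_i=F_iy$ for the wiring, and $\nu_i$ for $\nu_{i,k}(h_i,\cdot)$. Put
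\begin{align*}
A_i&=\{u_i:(h_i,u_i)\in P_{i,k}\}, & X&=\{y:F_iy\in A_i\ \ \forall i\in B\},\\
G_i&=\{(u_i,y_i):\gamma_i(k)\le0\}, & Z&=\{y:(F_iy,y_i)\in G_i\ \ \forall i\in B\}.
\end{align*}
Thus the assumptions hold on $X$, and the guarantees hold on $Z$. Each $A_i$ is a polytope by (R2) and (R3). The map $\varphi(y)=(y_i-\nu_i(F_iy))_{i\in B}$ is a homeomorphism by (R4) and (F2), and the nominal solution is $y^\circ=\varphi^{-1}(0)$.

Let $L_i$ be the kernel of the matrix multiplying $y_i$ in the equations of $G_i$, and let $L=\prod_{i\in B}L_i$. By (R3),
\begin{equation}\label{eq.L}
(u_i,y_i)\text{ satisfies the equations of }G_i\iff y_i-\nu_i(u_i)\in L_i .
\end{equation}

The circular argument checks the inclusion $Z\subseteq X$. The first lemma shows that it produces a solution for all continuous components, as soon as it does so for the nominal ones.

\begin{lem}\label{lem.exist}
Suppose $Z\subseteq X$ and $y^\circ\in X$. Let $f=(f_i)_{i\in B}$ be continuous, with $(F_iy,f_i(y))\in G_i$ for all $y\in X$ and $i\in B$. Then $f$ has a fixed point in $Z$.
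\end{lem}

\begin{proof}
The set $Z$ is compact by (R2) and $Z\subseteq X$. Let $O\subseteq Z$ be the set of points that satisfy all equations, and all inequalities strictly. By (R3), $y^\circ\in O$. By \eqref{eq.L}, $\varphi(O)$ is an open subset of $L$ containing $0$, and it lies in the compact set $\varphi(Z)\subseteq L$. Define a continuous map $T:\varphi(Z)\to L$ by
\[
T(\varphi(y))=(f_i(y)-\nu_i(F_iy))_{i\in B}.
\]
For $e=\varphi(y)$, the relation $e=tT(e)$ reads $y_i=(1-t)\nu_i(F_iy)+tf_i(y)$. If $t\in[0,1)$, it implies $y\in O$, because the nominal outputs satisfy the inequalities strictly on $X$.

Suppose $f$ has no fixed point in $Z$. Then $e=T(e)$ has no solution, so the compact set
\[
J=\{e\in\varphi(Z): e=tT(e)\text{ for some }t\in[0,1]\}
\]
lies in $\varphi(O)$. Choose a continuous $\chi:L\to[0,1]$ equal to $1$ on $J$ and to $0$ outside $\varphi(O)$. The map $\chi T$, extended by zero, is bounded and continuous on $L$, so it has a fixed point $e$ by (F1). If $e\notin\varphi(O)$ then $e=0$, which is impossible. Hence $e=\chi(e)T(e)$, so $e\in J$ and $\chi(e)=1$. This gives $e=T(e)$, a contradiction.
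\end{proof}

For the converse, it is not enough to make a given point of $Z$ a solution. It must be the only one, although each component sees just its own input.

\begin{lem}\label{lem.unique}
For every $z\in Z$ there are continuous maps $f_i$, $i\in B$, such that $(u,f_i(u))\in G_i$ for all $u\in A_i$, and $z$ is the only solution of $y_i=f_i(F_iy)$, $i\in B$.
\end{lem}

The lemma does not require $z\in X$. Its proof, in Appendix~\ref{app.unique}, makes every $f_i$ positively homogeneous about $z$. A second solution would then lie on a ray of solutions, and a small perturbation removes all such rays.

\section{General Networks}\label{sec.general}

We now solve Problem~\ref{prob} for regular networks, and then examine what happens without regularity.

\subsection{Verification using Linear Programming}

For $i\in\V$ and $k\in\N$, let $Q_{i,k}$ be the polyhedron of traces on $\I_{0,k}$ satisfying
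\begin{equation}\label{eq.Q}
\begin{aligned}
\alpha_\tot(\ell)&\le0 &&\forall \ell\le k,\\
\gamma_j(\ell)&\le0 &&\forall \ell<k,\ \forall j\in\V,\\
\gamma_j(k)&\le0 &&\forall j\in\BR_k(i).
\end{aligned}
\end{equation}
Define $Q_{\tot,k}$ in the same way, with $\V$ in place of $\BR_k(i)$. For an assumption row $a$ of $\C_i$, or a guarantee row $g$ of $\C_\tot$, of depth $q$, consider the LPs
\begin{equation}\label{eq.LP}
\varrho_a=\sup\{a(w):w\in Q_{i,q}\},\qquad \varrho_g=\sup\{g(w):w\in Q_{\tot,q}\},
\end{equation}
where the row is evaluated at time $q$.

\begin{thm}\label{thm.main}
Consider a regular network, and fix any test trace. The following are equivalent.
\begin{itemize}
\item[i)] The vertical contract is valid.
\item[ii)] For every lean implementation and $n\in\N$, every safe admissible run on $\I_{0,n-1}$ (empty if $n=0$) extends to a safe run on $\I_{0,n}$, for each $d^\ext(n)$ with $\alpha_\tot(n)\le0$.
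\item[iii)] The test trace passes, and all values \eqref{eq.LP} are non-positive.
\end{itemize}
If they fail, there are a lean implementation, continuous in all of its arguments, and an input on $\I_{0,n}$ with $n\le m$, for which there is exactly one run. This run is admissible, determinate and unsafe.
\end{thm}

We first prove three lemmas, all for regular networks. The first passes from the finitely many LPs to all times, by the shift argument of \citet{SBJ}.

\begin{lem}\label{lem.shift}
If all values \eqref{eq.LP} are non-positive, then for every $k\in\N$ we have $\alpha_i(k)\le0$ on $Q_{i,k}$ and $\gamma_\tot(k)\le0$ on $Q_{\tot,k}$.
\end{lem}

\begin{proof}
Take $w\in Q_{i,k}$ and an assumption row $a$ of $\C_i$ of depth $q\le k$. The rows are time-invariant and $\BR_q(i)\subseteq\BR_k(i)$, so the last $q+1$ samples of $w$ form a point of $Q_{i,q}$. Hence the value of $a$ at time $k$ is at most $\varrho_a\le0$. The argument for $\C_\tot$ is the same.
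\end{proof}

The second lemma explains why a single simulation suffices. For a block $B$ of $\G_k$ and $i\in B$, let $\Theta_{B,k}$ be defined by \eqref{eq.Q} with $\BR_k(i)\setminus B$ in place of $\BR_k(i)$. This set does not depend on the choice of $i$. No edge leads from $B$ to $\BR_k(i)\setminus B$, so its constraints do not involve $y_B(k)$. If $B$ is a loop, each $w\in\Theta_{B,k}$ determines contexts, and thus objects $X(w)$, $Z(w)$ and $y^\circ(w)$ as in Section~\ref{sec.single}.

\begin{lem}\label{lem.cont}
If iii) holds, then $Z(w)\subseteq X(w)$ and $y^\circ(w)\in X(w)$ for every $k\in\N$, every loop $B$ of $\G_k$ and every $w\in\Theta_{B,k}$.
\end{lem}

\begin{proof}
If $k>m$, the last $m+1$ samples of $w$ lie in $\Theta_{B,m}$ and give the same contexts. We may therefore assume $k\le m$.

For $\ell<k$, the prefix $w(0:\ell)$ lies in every $Q_{i,\ell}$, so $\alpha_i(\ell)\le0$ by Lemma~\ref{lem.shift}. Replacing $y_B(k)$ by a point of $Z(w)$ gives a trace in $Q_{i,k}$ for all $i\in B$, on which $\alpha_i(k)\le0$ as well. As the past guarantees hold, this proves $Z(w)\subseteq X(w)$.

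The map $(h,y)\mapsto(h,\varphi(y))$, where $h$ collects the contexts defining $\varphi$, is a continuous bijection. By (F2), $y^\circ(w)$ is continuous in $w$. Consequently, the set
\[
\Theta'=\{w\in\Theta_{B,k}:y^\circ(w)\in X(w)\}
\]
is closed. It is also open in $\Theta_{B,k}$. Indeed, at $w\in\Theta'$ the nominal solution satisfies the inequalities strictly by (R3). It continues to do so at nearby $w'\in\Theta_{B,k}$, and it always satisfies the equations. Thus $y^\circ(w')\in Z(w')\subseteq X(w')$.

The test trace passes and its outputs are default, so it satisfies all local guarantees, by induction on time. Its prefix on $\I_{0,k}$ therefore lies in $\Theta'$. Since $\Theta_{B,k}$ is convex, hence connected, we obtain $\Theta'=\Theta_{B,k}$.
\end{proof}

The third lemma turns traces into implementations.

\begin{lem}\label{lem.real}
Let $w$ be a trace on $\I_{0,n}$ with $n\le m$. Suppose that at each time, the output of each block either is default or satisfies the guarantees of that block. Then $w$ is a determinate run of a lean implementation that is continuous in all of its arguments. Moreover, each prefix of $w$ is the only run with its external input.
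\end{lem}

\begin{proof}
Fix $k\le n$ and a block $B$ of $\G_k$, and let $h_i^*$ be the contexts in $w$. We choose continuous maps $f_i^*(u_i)$, $i\in B$, as follows. If $B$ is not a loop, take the constant $y_i(k)$. If $B$ is a loop with default output, take $\nu_{i,k}(h_i^*,\cdot)$. Otherwise apply Lemma~\ref{lem.unique} with $z=y_B(k)$. In each case, $f_i^*(u_i)$ satisfies the guarantees when $(h_i^*,u_i)\in P_{i,k}$, and $y_B(k)$ is the only solution of the equations of the block.

For $(h_i,u_i)\in P_{i,k}$, let $f_{i,k}(h_i,u_i)$ be the projection of $f_i^*(u_i)$ onto $\{y_i(k):\gamma_i(k)\le0\}$. This is well defined by (R1) and continuous by (F4). On the closed set $\{h_i=h_i^*\}$, let $f_{i,k}=f_i^*$. The two definitions agree where both apply, and Tietze's theorem extends $f_{i,k}$ continuously to all $(h_i,u_i)$. For $k>n$, use the projection of $0$ on $P_{i,k}$ and extend in the same way.

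These systems are lean. They satisfy their contracts by induction on $k$, because assumptions up to time $k$ and guarantees up to time $k-1$ imply $(h_i,u_i)\in P_{i,k}$. Finally, consider a run with the external input of $w$. If it agrees with $w$ at earlier times and on earlier blocks, then the contexts of the current block are $h_i^*$, so it agrees with $w$ on this block too.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.main}]
Suppose iii) holds, and let $w$ be an admissible determinate run. We prove that $\alpha_i(k)\le0$ and $\gamma_i(k)\le0$, by induction on $k$ and, for fixed $k$, on the blocks of $\G_k$. When the block $B$ is reached, the induction hypothesis gives $w(0:k)\in\Theta_{B,k}$.

If $B=\{i\}$ is not a loop, then $\Theta_{B,k}=Q_{i,k}$. Lemma~\ref{lem.shift} gives $\alpha_i(k)\le0$, and satisfaction gives $\gamma_i(k)\le0$.

If $B$ is a loop, regard the maps $f_{i,k}$, $i\in B$, as functions of $y_B(k)$, with the other entries of $w$ fixed. They are continuous. Their values satisfy the guarantees on $X(w)$, since the earlier assumptions hold. By Lemmas~\ref{lem.cont} and~\ref{lem.exist}, the equations of $B$ have a solution in $Z(w)\subseteq X(w)$. By determinacy, this solution is $y_B(k)$, which completes the induction.

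It follows that $w(0:k)\in Q_{\tot,k}$ for each $k$, so $\gamma_\tot(k)\le0$ by Lemma~\ref{lem.shift}. This proves i). For ii), note that the given safe run satisfies all local guarantees. Apply the same step at time $n$, but now choose the output of each loop to be the fixed point supplied by Lemma~\ref{lem.exist}. Leanness ensures that the equations of a block do not involve the current outputs of later blocks, so these choices form a run.

Conversely, suppose iii) fails. We find an admissible unsafe trace to which Lemma~\ref{lem.real} applies. There are three cases.
\begin{itemize}
\item If the test trace does not pass, we take it.
\item If $\varrho_g>0$, we take $w\in Q_{\tot,q}$ with $g(w)>0$.
\item If $\varrho_a>0$, we take $w\in Q_{i,q}$ with $a(w)>0$. At time $q$, we replace the outputs of the blocks outside $\BR_q(i)$, in order, by default outputs. The replaced entries appear neither in $a$ nor in \eqref{eq.Q}, since $\BR_q(i)$ contains all predecessors of $i$ and of its own elements.
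\end{itemize}
Lemma~\ref{lem.real} now gives the last assertion of the theorem, and so i) fails. The prefix before the first unsafe time is safe and has no safe extension for the given input, so ii) fails as well.
\end{proof}

The theorem yields the following procedure.

\medskip
\noindent\fbox{\parbox{0.96\linewidth}{
\textbf{Algorithm 1} (Verification with algebraic loops)\\
\textbf{Input:} A regular network and a test trace.\\
1. If the test trace violates a local assumption, return false.\\
2. Solve the LPs \eqref{eq.LP}.\\
3. Return true if no value is positive, and false otherwise.}}
\medskip

\begin{cor}
For a regular network, Algorithm~1 returns true if and only if the vertical contract is valid. If the contracts and the test trace are given by rational numbers, it runs in polynomial time.
\end{cor}

\begin{proof}
Correctness is Theorem~\ref{thm.main}. There is one LP for each local assumption row and each global guarantee row, and its variable is a trace with at most $m+1$ samples.
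\end{proof}

\begin{rem}
Grouping the rows by contract gives $|\V|+1$ problems, as in \citet{SBJ}. If there are no loops, (R2)--(R4) are void, and the proof that the LPs imply validity uses neither (R1) nor the test trace. Our graphs also record inputs that occur only in an assumption, since violating an assumption releases the guarantee at once. If such an input of node $i$ comes from a node with no non-strictly causal path to $i$, it is a free variable in the LP of \citet{SBJ} for $i$, and that LP is infeasible or unbounded.
\end{rem}

\begin{rem}\label{rem.global}
The counterexample in Theorem~\ref{thm.main} has a unique run for the offending input. We do not claim uniqueness for all inputs in general. It can be achieved if the guarantees on loops have the form $y_i(k)-\nu_{i,k}(h_i,u_i)\in W_{i,k}$, with affine $\nu_{i,k}$ and fixed polyhedra $W_{i,k}$. In Lemma~\ref{lem.real}, the nodes on loops may then use $\nu_{i,k}$ plus a constant, and (R4) gives exactly one run for every input.
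\end{rem}

\subsection{Networks Without Regularity}

We first show that the test trace and each of (R2)--(R4) are needed for soundness.

\begin{exam}
Consider one node with $u=y$ and rows of depth zero, and let $\C_\tot$ have no rows. In each case below $Z\subseteq X$, so the LPs succeed, but the vertical contract is not valid.
\begin{itemize}
\item[a)] Assume $|u|\le1$ and guarantee $-6\le y\le1+u-2|u|$, so that $Z=[-\frac12,\frac12]$. The constant $-5$ is an unsafe implementation. It is also a nominal model making the network regular, and only the test trace detects the failure.
\item[b)] For the same contract, the model $u-3|u|$ has the single, safe solution $0$. Only (R4) fails.
\item[c)] Assume $u\ge0$ and guarantee $y\ge1$, with nominal model $2$. Only (R2) fails. The implementation $1+u+\min\{u,0\}$ has the single solution $-1$.
\item[d)] Assume $|u|\le1$ and guarantee $|u|\le1$ and $|y|\le10$, with nominal model $0$. Only the strictness in (R3) fails. The constant $5$ is an unsafe implementation.
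\end{itemize}
\end{exam}

One might hope that a more elaborate test covers all networks. This is not the case.

\begin{thm}\label{thm.undec}
No algorithm decides validity for all networks of four nodes with rational rows of depth zero. This remains true if (R1) and (R2) hold and $\C_\tot$ has no rows.
\end{thm}

The proof, in Appendix~\ref{app.undec}, is a reduction from the word problem for groups. As the contracts have no memory, the difficulty comes from the loop alone.

\section{Numerical Example}\label{sec.ex}

We apply the test to a ring of $M\ge3$ actuators coupled through proportional controllers. All LPs can be solved in closed form.

\subsection{Scenario and Verification}

Fix positive constants $\kappa,\varepsilon,\bar c,\bar v$. Actuator $r$ receives a command $c_r$ and produces $v_r$ at the same instant. It assumes $|c_r|\le\bar c$ and guarantees $|v_r-c_r|\le\varepsilon$. Controller $r$ assumes $|v_{r-1}|,|v_r|,|v_{r+1}|\le\bar v$ and guarantees
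\[
c_r=d^\ext_r+\kappa(v_{r-1}-2v_r+v_{r+1}),
\]
with indices modulo $M$. The contract $\C_\tot$ assumes $|d^\ext_r|\le1$ and guarantees $|v_r|\le\bar v$ for all $r$. All $2M$ nodes lie on one loop.

Let $\mathcal L$ be the Laplacian of the ring. The matrix $W=(I+\kappa\mathcal L)^{-1}$ exists, is non-negative, has unit row sums and has a constant diagonal. We take $v_r=c_r$ and the controller equations as nominal models. The network is then regular, and the zero trace is a test trace that passes.

The feasible points of the LPs are
\[
v=W(d^\ext+e),\qquad c=Wd^\ext+(W-I)e,\qquad |d^\ext_r|\le1,\quad |e_r|\le\varepsilon .
\]
Maximising each coordinate and applying Theorem~\ref{thm.main}, we see that the vertical contract is valid if and only if
\[
\bar v\ge1+\varepsilon\qquad\text{and}\qquad\bar c\ge1+2\varepsilon(1-W_{11}).
\]
For $M=3$ we have $W_{11}=(1+\kappa)/(1+3\kappa)$. With $\kappa=1$ and $\varepsilon=0.1$, both thresholds equal $1.1$.

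\subsection{Discussion}

The limits $\bar v=1+\varepsilon$ and $\bar c=1+2\varepsilon$ work for every size and every gain. Propagating the assumed intervals around the loop would instead require $\bar c\ge1+4\kappa\bar v$ and $\bar v\ge\bar c+\varepsilon$, which is impossible for $\kappa\ge1/4$. Nor does it help to remove the loop by delaying the measurements by one step. The nominal dynamics become $v(k)=d^\ext(k)-\kappa\mathcal Lv(k-1)$. Since $\mathcal L$ has an eigenvalue of at least $3$, they are unstable for $\kappa>1/3$.

\section{Conclusion}

We studied vertical contracts on networks with algebraic loops of continuous components. For regular networks, validity is decided exactly by one nominal simulation and one LP for each local assumption row and global guarantee row. Without regularity, validity is undecidable. Two questions remain. The first is to find an exact test for implementations that are uniquely solvable for every input, beyond the case of Remark~\ref{rem.global}. The second is whether the nominal model can be replaced by a condition computed from the contracts alone.

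\appendix

\section{Proof of Lemma~\ref{lem.unique}}\label{app.unique}

Translate $y$ by $z$ and each $u_i$ by $F_iz$, so that $z=0$ and $(0,0)\in G_i$. The equations of $G_i$ are now homogeneous, and by (R3) they are solvable for every input. They are therefore equivalent to $y_i-M_iu\in L_i$ for some matrix $M_i$. Put $\mu_i(u)=\nu_i(u)-M_iu\in L_i$.

\emph{Construction.} Let $K_i$ be the cone generated by the polytope $\mathrm{conv}(A_i\cup\{0\})$, and let
\[
s_i(u)=\min\{s\ge0:u\in s\,\mathrm{conv}(A_i\cup\{0\})\},\qquad u\in K_i .
\]
This function is piecewise linear and positively homogeneous. It is positive for $u\neq0$, and at most $1$ on $A_i$. For $u\ne0$, the point $u/s_i(u)$ is the last point of the polytope on its ray, so it belongs to $A_i$. Define
\[
\psi_i(u)=s_i(u)\,\mu_i\big(u/s_i(u)\big),\qquad\psi_i(0)=0 .
\]
This map is Lipschitz on $K_i$. Indeed, $s_i$ is Lipschitz, $\mu_i$ is bounded and Lipschitz on $A_i$, and for $u=sa$, $u'=s'a'$ we have $s'|a-a'|\le|u-u'|+|s-s'||a|$. Composing with the projection onto $K_i$ extends $\psi_i$ to a Lipschitz, positively homogeneous map on the whole input space, with values in $L_i$. For $\xi=(\xi_i)\in L$, set
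\[
f_i(u)=M_iu+\psi_i(u)+|u|\,\xi_i .
\]

\emph{Guarantees.} The set $A_i$ is compact, and $\nu_i$ satisfies the inequalities strictly on it. Hence, for all sufficiently small $\xi\in L$, we have $(a,\nu_i(a)+|a|\xi_i)\in G_i$ for every $a\in A_i$. Given $u\in A_i\setminus\{0\}$, put $s=s_i(u)\in(0,1]$ and $a=u/s$. Then
\[
(u,f_i(u))=s\,\big(a,\nu_i(a)+|a|\xi_i\big)+(1-s)\,(0,0)\in G_i .
\]
Also, $(0,f_i(0))=(0,0)\in G_i$.

\emph{Uniqueness.} The origin is a solution. For $S\subseteq B$, let $L_S=\{e\in L:e_i=0\ \forall i\notin S\}$, and consider the subspace
\[
V_S=\{v:\ v_i=0,\ F_iv=0\ \ \forall i\notin S;\quad v_i-M_iF_iv\in L_i\ \ \forall i\in S\}.
\]
The $i$-th entry of $\varphi(v)-\varphi(0)$ is $(v_i-M_iF_iv)-\mu_i(F_iv)+\mu_i(0)$. Thus $v\mapsto\varphi(v)-\varphi(0)$ is a continuous injection of $V_S$ into $L_S$, and (F2) gives $\dim V_S\le\dim L_S$.

Suppose $v\ne0$ is a solution. By homogeneity we may take $|v|=1$. Let $S=\{i:F_iv\neq0\}$. For $i\notin S$ we have $v_i=f_i(0)=0$, so $v\in V_S$. For $i\in S$,
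\[
\xi_i=\frac{v_i-M_iF_iv-\psi_i(F_iv)}{|F_iv|}.
\]
The right-hand sides define a locally Lipschitz map into $L_S$ from an open subset of the unit sphere of $V_S$. This sphere has dimension less than $\dim L_S$, so the image has measure zero by (F3). There are finitely many sets $S$, so for almost every $\xi\in L$ there is no non-zero solution. (If $L=\{0\}$, all $V_S$ are trivial and $\xi=0$ works.) Choosing such a $\xi$ small enough completes the proof. \qed

\section{Proof of Theorem~\ref{thm.undec}}\label{app.undec}

By the Novikov--Boone theorem, some finitely presented group has an undecidable word problem. Triangulating its presentation complex gives a finite two-dimensional simplicial complex $K$ for which it is undecidable whether a given closed edge path is contractible [\citet{Sti}]. Let its vertices be $1,\ldots,n$, where $n\ge4$. We realise $K$ in the standard simplex $\Delta\subseteq\R^n$ as the set of points whose support is a face.

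Take a closed edge path of length $p\ge3$; shorter ones are contractible. Choose a rational convex $p$-gon $D\subseteq\R^2$ with $0$ in its interior. Let $\lambda:\partial D\to K$ traverse the path, affinely on each side. Define the rational polytopes
\begin{align*}
R&=\mathrm{conv}\big(\mathrm{graph}\,\lambda\ \cup\ (\tfrac12D\times\Delta)\big),\\
H&=\Big\{(z,b)\in\Delta\times[0,1]^n:\ z_j\ge\frac{b_j}{2n}\ \ \forall j,\quad \sum_{j\notin\tau}b_j\ge1\ \text{ for all faces }\tau\text{ of }K\Big\}.
\end{align*}
The polytope $R$ projects onto $D$, and its fibre over $x\in\partial D$ is $\{\lambda(x)\}$. The polytope $H$ contains the barycentre of $\Delta$ paired with the all-ones vector.

The four nodes have outputs $x\in\R^2$, $b\in\R^n$, $z\in\R^n$ and $c\in\R$. A hat denotes an input wired to the output of the same name.
\begin{center}
\begin{tabular}{c|l|l}
Node & Assumptions & Guarantees\\\hline
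1 & $\hat x\in D$, $\hat c=0$ & $x=\hat x$\\
2 & $\hat b\in[0,1]^n$, $\hat c=0$ & $\max\{0,2\hat b_j-1\}\le b_j\le\min\{2\hat b_j,1\}$ for all $j$\\
3 & $\hat x\in D$ & $(\hat x,z)\in R$\\
4 & $(\hat z,\hat b)\in H$ & $c=0$
\end{tabular}
\end{center}
These contracts are computable from the path. They satisfy (R1) and (R2), and the nodes form one loop. We show that the vertical contract is valid exactly when $\lambda$ is not contractible in $K$.

Suppose first that $\lambda$ is not contractible. Consider a determinate run of any implementation, and a time before which it is safe. At that time, node~3 restricts to a continuous map $\Lambda:D\to\Delta$ extending $\lambda$. We claim that for some $x\in D$, the set $\sigma=\{j:\Lambda_j(x)\ge1/(2n)\}$ is not a face of $K$.

Suppose otherwise. For $z\in\Delta$, let $\rho(z)\in\Delta$ be the normalisation of the non-zero vector $(\max\{z_j-1/(2n),0\})_j$. Then $\rho\circ\Lambda$ maps $D$ continuously into $K$, so $\rho\circ\lambda$ is contractible. The support of $\rho(z)$ lies in that of $z$, so the straight-line homotopy from $\rho\circ\lambda$ to $\lambda$ stays in $K$. This contradiction proves the claim.

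Take this $x$, put $z=\Lambda(x)$ and $c=0$, and let $b$ be the indicator vector of $\sigma$. All four assumptions hold at this point. The guarantees of nodes 1, 2 and 4 force their outputs to be $x$, $b$ and $0$, so the point solves the loop equations. By determinacy, the run takes this value. By induction on time, it is safe.

Suppose now that $\lambda$ is contractible. Then there is a continuous $\Lambda:D\to K$ with graph in $R$. Namely, put $\Lambda(tx)=\lambda(x)$ for $x\in\partial D$ and $t\in[\frac12,1]$, and fill in $\frac12D$ with a contraction. Let $\pi$ be the projection onto $D$, and let $\beta(t)=\min\{1,\max\{0,2t-1\}\}$. The continuous maps
\[
x=(1-\hat c)\hat x,\quad b_j=(1-\hat c)\beta(\hat b_j),\quad z=\Lambda(\pi(\hat x)),\quad c=\min\{1,\mathrm{dist}((\hat z,\hat b),H)\}
\]
satisfy the contracts.

A solution with $c=0$ would have $b\in\{0,1\}^n$ and $(z,b)\in H$. The support of $b$ would lie in the support of $z$, which is a face of $K$, contrary to the definition of $H$. Hence every solution has $c\in(0,1]$. This forces $x=0$ and $b_j\in[0,1)$. Since $\beta(t)<t$ on $(0,1)$, it also forces $b=0$. Then $z=\Lambda(0)$, and $c$ is determined. This value of $c$ is positive because $(z,0)\notin H$, so the point is indeed a solution. The loop thus has exactly one solution, and it violates the assumption $\hat c=0$. The vertical contract is not valid. \qed

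\end{document}
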